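# Subsampled Optimization in High Dimensions: Exact Asymptotics for a Fixed Data Set, Mean Squared Error Approximation, and Sampling Design

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A subsampled estimator is random only through the sampling, so its accuracy should be described without a model for the data. Existing descriptions of this kind for general losses rest on a Taylor expansion, which fails when the dimension is comparable to the sample size. We determine the bias, the covariance and the law of the fitted values in that regime, for ridge-penalized linear prediction with a deterministic data matrix and convex, possibly nondifferentiable, losses. The covariance is again a sandwich. Its entries solve self-consistent equations of the type that Malzahn and Opper derived heuristically for the bootstrap. We prove that a bounded solution is asymptotically exact whenever two matrices computed from it have small off-diagonal entries. The result covers unequal-probability sampling, the bootstrap, and regression with a fixed design.

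## 1 Introduction

Subsampled optimization replaces an empirical risk by a randomly reweighted one. Zhu and Jiang (2018) analyzed it with the data held fixed. In fixed dimension and for smooth losses, they showed that the subsampled solution is nearly unbiased and normal, with a sandwich covariance. Minimizing the trace of the sandwich gave their Hessian-based sampling. They left open the cases of infinite dimension and nondifferentiable loss.

When the dimension is comparable to the sample size, each sampled unit moves its own fitted value by a constant amount. The bias can then be as large as the standard deviation, and the full-data Hessian no longer determines the covariance. Exact theories exist for this regime, but they mostly draw their randomness from the data matrix. In the subsampling problem that matrix is given, and the sampling probabilities may depend on all of it.

We give an exact theory in which the data matrix is deterministic and the only randomness is an independent perturbation of each loss. The rows may have different leverages, responses and sampling probabilities. The answer is expressed through three numbers per row, which solve a deterministic system. The main hypothesis is an incoherence condition on the solution of that system, so it can be inspected for the data at hand. We also show that for typical realizations of many random designs it holds simultaneously for all responses and all admissible sampling probabilities.

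Two consequences follow. Minimizing the new formula gives an asymptotically optimal sampling design. Also, the equations of El Karoui et al. (2013) for robust regression with Gaussian covariates hold for every deterministic design whose hat matrix has a constant diagonal and small off-diagonal entries.

**Related work.** Optimal subsampling in fixed dimension was also developed by Wang, Zhu and Ma (2018). Niu et al. (2025, 2026) study the high-dimensional bias of row sampling for matrix inversion and least squares. Exact asymptotics for random designs go back to El Karoui et al. (2013), Donoho and Montanari (2016), and Sur and Candès (2019). Wen et al. (2025) and Yaakoubi et al. (2026) consider non-Gaussian random designs. Resampling with Gaussian designs is treated by Bellec and Koriyama (2024), Clarté et al. (2024), and Koriyama et al. (2024). The fixed-design problem dates from Huber (1973). There, Lei, Bickel and El Karoui (2018) prove normality of a coordinate standardized by its own mean and variance.

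We do not claim the equations as new. Systems of this type were obtained by the nonrigorous replica and adaptive TAP methods (Opper and Winther, 2001; Malzahn and Opper, 2003; Takahashi and Kabashima, 2020). The closest rigorous results are those of Dudeja, Lu and Sen (2023) and Dudeja, Sen and Lu (2024). Their matrices are deterministic up to random signs, but must be homogeneous across coordinates, with off-diagonal entries of order $N^{-1/2+\epsilon}$. See also Wang, Zhong and Fan (2024) and Gorini et al. (2026). We require no homogeneity, no sign symmetry, and no rate of decay.

Our proof builds an approximate solution by iteration, following Bayati and Montanari (2012) and Bolthausen (2014). The iteration is a version of orthogonal, or vector, approximate message passing (Ma and Ping, 2017; Rangan et al., 2019), started at stationarity. The new step is its analysis for a deterministic matrix. This combines a norm bound for sums of tensor products with the fourth moment theorem (Nualart and Peccati, 2005; Peccati and Tudor, 2005).

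**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the nuclear norm. We write $\operatorname{prox}_{\gamma\ell}(h)=\arg\min_u\{\gamma\ell(u)+(u-h)^2/2\}$. Limits are taken as $N\to\infty$, and everything except a constant $K\ge1$ may depend on $N$. Numbers $a_{ij}$ *vanish for almost all pairs* if there are sets $J\subset\{1,\dots,N\}$ with $|J|/N\to1$ and $\max_{i,j\in J}|a_{ij}|\to0$. The phrase *for almost all $i$* is defined in the same way. Constants $c,C>0$ do not depend on $N$. Proofs are in the appendices.

## 2 Problem set-up and assumptions

### 2.1 Background

Let $X$ be a deterministic $N\times d$ matrix with rows $x_i^\top$, and let $\rho_1,\dots,\rho_N:\mathbb R\to\mathbb R$ be convex. The response of unit $i$ is absorbed in $\rho_i$. The exact solution is
$$\hat\theta_N=\arg\min_\theta\ \sum_{i=1}^N\rho_i(x_i^\top\theta)+\tfrac12\|\theta\|^2 .$$
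The usual risk $N^{-1}\sum_i\rho_i(a_i^\top\vartheta)+\lambda\|\vartheta\|^2/2$ takes this form with $x_i=a_i/\sqrt{N\lambda}$ and $\theta=\sqrt{N\lambda}\,\vartheta$. A squared error of order one for $\vartheta$ is therefore of order $N$ for $\theta$.

**Assumption A (Design):** $\|X\|\le K$, and $\|x_i\|\ge1/K$ for all $i$.

This forces $d\ge N/K^4$. There is no upper bound on $d$, and features in a Hilbert space are covered by passing to their span.

### 2.2 Subsampled optimization

For random convex losses $\ell_i:\mathbb R\to\mathbb R$, define
$$\hat\theta_n=\arg\min_\theta\ \sum_{i=1}^N\ell_i(x_i^\top\theta)+\tfrac12\|\theta\|^2 .\tag{1}$$
Subsampling is the case $\ell_i=W_i\rho_i$, with $W_i\ge0$ and $\mathrm EW_i=1$. For $n$ draws with probabilities $\pi_i$, the weight $W_i$ is the number of draws of unit $i$ divided by $n\pi_i$. The bootstrap has $n=N$ and $\pi_i=1/N$. The weights are independent if the number of draws is Poisson, or if units are included independently. A fixed number of draws is treated in Theorem 2.

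**Assumption B (Losses):** The $\ell_i$ are independent. Every subgradient of $\ell_i$ at $t$ is at most $L_i+K|t|$ in absolute value, where $N^{-1}\sum_i\mathrm EL_i^2\le K$.

### 2.3 The self-consistent equations

For $b\in[0,\infty)^N$, put $B=\operatorname{diag}(b)$ and
$$G=(I+X^\top BX)^{-1},\qquad P=P(b)=XGX^\top,$$
$$\gamma_i=\frac{P_{ii}}{1-b_iP_{ii}},\qquad \beta_i=1+\gamma_ib_i,\qquad M_{ij}=-\beta_iP_{ij}1\{i\ne j\}.$$
Define the random functions
$$u_i(h)=\operatorname{prox}_{\gamma_i\ell_i}(h),\qquad v_i(h)=\frac{h-u_i(h)}{\gamma_i},\qquad r_i(h)=v_i(h)-b_iu_i(h).$$
Here $h$ plays the role of a leave-one-out prediction, $u_i$ is the fitted value, and $v_i\in\partial\ell_i(u_i)$ is the score. The number $b_i$ is an effective curvature, and $r_i$ is the part of the score that it does not explain.

Let $h_i=\mu_i+\sigma_i\xi_i$, with $\xi_i$ standard normal and independent of $\ell_i$. Write $\bar r_i=\mathrm Er_i(h_i)$ and $\tau_i^2=\operatorname{Var}r_i(h_i)$. The equations for $(b,\mu,\sigma)$ are
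$$\operatorname{Cov}(r_i(h_i),h_i)=0,\qquad \mu_i=\sum_jM_{ij}\bar r_j,\qquad \sigma_i^2=\sum_jM_{ij}^2\tau_j^2\qquad(1\le i\le N).\tag{2}$$
Given a solution, put $T=\operatorname{diag}(\tau_i^2)$, $Q=MTM^\top$, and
$$m=-GX^\top\bar r,\qquad V=G\Big[\sum_i\tau_i^2x_ix_i^\top\Big]G.\tag{3}$$

For an $N\times N$ matrix $A$, let $\delta(A)$ be the infimum of those $\epsilon$ for which some set $J$ with $|J|\ge(1-\epsilon)N$ satisfies $|A_{ij}|\le\epsilon$ for all distinct $i,j\in J$.

**Assumption C (Bounded solution):** $(b,\mu,\sigma)$ solves (2), with $\max_ib_i\le K$ and $N^{-1}\sum_i\mathrm Ev_i(h_i)^4\le K$.

**Assumption D (Incoherence):** $\delta(P)\to0$ and $\delta(Q)\to0$.

Neither assumption involves $\hat\theta_n$. Sufficient conditions for both are given in Theorem 3.

## 3 Our results

### 3.1 Asymptotic properties

**Theorem 1.** *Under Assumptions A–D the following hold.*

*(a) $\ \|\mathrm E\hat\theta_n-m\|^2=o(N)$ and $\|\operatorname{Cov}(\hat\theta_n)-V\|_1=o(N)$.*

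*(b) On an enlarged probability space there are standard normal variables $\xi_i$, with $\xi_i$ independent of $\ell_i$, such that*
$$\frac1N\sum_{i=1}^N\mathrm E\Big(x_i^\top\hat\theta_n-\operatorname{prox}_{\gamma_i\ell_i}(\mu_i+\sigma_i\xi_i)\Big)^2\to0 .$$

*(c) Let $A$ be a deterministic $N\times d$ matrix with rows $a_i^\top$ and $\|A\|\le K$. Suppose that the entries of $AGX^\top$ vanish for almost all pairs. Then the 2-Wasserstein distance between the law of $a_i^\top\hat\theta_n$ and $N(a_i^\top m,\,a_i^\top Va_i)$ vanishes for almost all $i$.*

Part (a) identifies the bagged estimator $\mathrm E\hat\theta_n$ and the sampling covariance. By part (b), the prediction at a typical unsampled unit is approximately $N(\mu_i,\sigma_i^2)$. At a sampled unit it is a known nonlinear function of such a variable. Part (c) concerns other linear contrasts, such as coordinates or predictions at new points.

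**Remark 1.** Assumption D cannot be dropped. Take $N/2$ orthonormal rows, each repeated twice, and let $\ell_i(t)=W_it$ with $W_i$ uniform on $\{0,2\}$. Assumptions A–C hold with $b=0$. However, $x_i^\top\hat\theta_n=-W_i-W_{i'}$, where $i'$ is the twin of $i$, so (b) fails.

### 3.2 Mean squared error approximation

Define
$$\mathrm{MSE}=\mathrm E(\hat\theta_n-\hat\theta_N)(\hat\theta_n-\hat\theta_N)^\top,\qquad \mathrm{AMSE}=(m-\hat\theta_N)(m-\hat\theta_N)^\top+V .$$

**Theorem 2.** *Let $\ell_i=W_i\rho_i$ with $\mathrm EW_i=1$, and let Assumptions A–D hold. Then*
$$\|\mathrm{MSE}-\mathrm{AMSE}\|_1=o(N).$$
*If in addition the $\rho_i$ are $K$-Lipschitz and $\max_i\mathrm EW_i^4\le K$, then*
$$\|\hat\theta_n-\hat\theta_N\|^2=\operatorname{tr}(\mathrm{AMSE})+o_P(N).$$
*For such losses and $1/K\le n\pi_i\le K$, both conclusions carry over from a Poisson$(n)$ number of draws to exactly $n$ draws with replacement.*

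Formally letting $\gamma_i$ and $\sigma_i$ tend to zero gives $m=\hat\theta_N$, $b_i=\rho_i''$ and $\tau_i^2=(\rho_i')^2/(n\pi_i)$, with the derivatives taken at $x_i^\top\hat\theta_N$. This is the sandwich of Zhu and Jiang, in its version for a Poisson number of draws. In high dimensions both of its factors change, and a bias term appears.

### 3.3 Verifying the assumptions

Call the design *uniformly incoherent* if $\sup_{b\in[0,R]^N}\delta(P(b))\to0$ for every fixed $R$. This is a property of $X$ alone.

**Theorem 3.** *(a) Let Assumption A hold. Suppose that the $\ell_i$ are independent and differentiable, that $|\ell_i'|\le L_i$, that $\ell_i'$ is $L_i$-Lipschitz, and that $\max_i\mathrm EL_i^4\le K$. Then (2) has a solution with $b_i\le\mathrm EL_i$, and it satisfies Assumption C.*

*(b) If the design is also uniformly incoherent, every such solution satisfies Assumption D.*

*(c) Let $d\le KN$. Suppose that the vectors $\sqrt N\,x_i$ are drawn independently from centered laws satisfying a logarithmic Sobolev inequality with constant $K$. Then almost every realization of the design is uniformly incoherent.*

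Part (c) includes Gaussian rows with different bounded covariance matrices. The responses and sampling probabilities may be chosen after seeing the design, in any manner compatible with (a).

## 4 Some consequences

### 4.1 Optimal sampling

**Corollary 1.** *Let the design satisfy Assumption A and be uniformly incoherent. Let $\rho_i$ and $\rho_i'$ be $K$-Lipschitz. Consider $n$ draws with replacement. For each $\pi$ with $1/K\le n\pi_i\le K$, compute $\mathrm{AMSE}(\pi)$ from a solution given by Theorem 3(a) for the Poisson weights. Then*
$$\sup_\pi\|\mathrm{MSE}(\pi)-\mathrm{AMSE}(\pi)\|_1=o(N).$$
*In particular, probabilities that minimize $\operatorname{tr}\mathrm{AMSE}$ over this class up to $o(N)$ also minimize $\operatorname{tr}\mathrm{MSE}$ up to $o(N)$.*

The class contains uniform sampling and truncated versions of leverage, gradient-based and Hessian-based sampling.

**Remark 2.** Theorem 1 applies directly to the $l_1$, quantile and hinge losses whenever Assumptions C and D hold. One can also replace any $K$-Lipschitz $\rho_i$ by its Moreau envelope with parameter $\epsilon$, to which Corollary 1 applies. The envelope is below $\rho_i$ by at most $\epsilon K^2/2$. By strong convexity, the replacement changes $(\operatorname{tr}\mathrm{MSE}/N)^{1/2}$ by at most $K\sqrt{2\epsilon}$. On uniformly incoherent designs, (2) therefore determines the limiting error for all convex Lipschitz losses.

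### 4.2 Regression with a fixed design

The randomness in (1) may also come from the responses. Theorem 1 then describes penalized logistic or robust regression conditionally on the design. For balanced designs the equations collapse to two.

**Corollary 2.** *Let $y=X\theta_0+\varepsilon$, where $X$ is deterministic and has full column rank. Suppose that its hat matrix $\Pi$ has all diagonal entries equal to a fixed $\kappa\in(0,1)$, and that $\delta(\Pi)\to0$. Let the $\varepsilon_i$ be i.i.d. from a fixed symmetric law with a finite fourth moment. Let $\rho$ be a fixed, even, strongly convex function whose subgradients grow at most linearly. Suppose that $\gamma_0,\sigma_0>0$ solve*
$$\mathrm E\operatorname{prox}'_{\gamma_0\rho}(z)=1-\kappa,\qquad \mathrm E\big(z-\operatorname{prox}_{\gamma_0\rho}(z)\big)^2=\kappa\sigma_0^2,\qquad z=\varepsilon_1+\sigma_0\xi,\tag{4}$$
*where $\xi$ is an independent standard normal variable. Then the minimizer $\hat\theta$ of $\sum_i\rho(y_i-x_i^\top\theta)$ satisfies*
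$$N^{-1}\mathrm E\|X(\hat\theta-\theta_0)\|^2\to(1-\kappa)\sigma_0^2 .$$
*For almost all $i$, the $i$th residual converges in law to $\operatorname{prox}_{\gamma_0\rho}(z)$.*

System (4) is that of El Karoui et al. (2013). An explicit admissible design has $\Pi=(I+H/\sqrt{N-1})/2$, with $H$ a symmetric conference matrix.

## 5 Summary and remark

We have obtained the bias, covariance and marginal laws of a subsampled convex estimator in high dimensions, with the data held fixed. Several limitations remain. The theorems give no convergence rate. They require a bounded spectral norm and strong convexity, and they concern sampling fractions that do not tend to zero. Evaluating (3) uses the full data, and we have not analyzed an algorithm for solving (2). We also do not have an estimator of the bias that uses the subsample alone.

## Appendix A. Proving Theorem 1

The optimality conditions of (1) can be written as $h=Mr(h)$. We iterate this map from a Gaussian starting point. We show that the marginal laws are preserved and that the iterates converge to the solution. The lemmas are proved in Appendix E.

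**Step 1: preliminary bounds.** Let $G_{-i}$ be $G$ computed with $b_i$ set to zero. The Sherman–Morrison formula gives $\gamma_i=x_i^\top G_{-i}x_i$ and $P_{ii}=\gamma_i/\beta_i$. Hence $c\le\gamma_i\le C$, $1\le\beta_i\le C$ and $\|M\|\le C$.

The slope of $v_i$ lies in $[0,1/\gamma_i]$. Since $r_i(h)=\beta_iv_i(h)-b_ih$, the slope of $r_i$ lies in $[-b_i,1/\gamma_i]$. Put
$$\varphi_i(y)=r_i(\mu_i+y)-\bar r_i .$$
The first equation in (2) gives $\tau_i^2\le\beta_i^2\operatorname{Var}v_i(h_i)$. The matrix $(M_{ij}^2)$ has bounded row and column sums, and $\varphi_i(0)=\beta_i\{v_i(\mu_i)-\mathrm Ev_i(h_i)\}$. Assumption C therefore yields
$$N^{-1}\sum_i\big\{\tau_i^4+\sigma_i^4+\mathrm E\varphi_i(0)^4\big\}\le C.\tag{A.1}$$

Let $\xi,\xi'$ be jointly Gaussian standard normal variables, independent of $\ell_i$. We claim that
$$\mathrm E\{\varphi_i(\sigma_i\xi)-\varphi_i(\sigma_i\xi')\}^2\le(b_i/\gamma_i)\,\mathrm E(\sigma_i\xi-\sigma_i\xi')^2 .\tag{A.2}$$
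Assume $\sigma_i>0$, and put $D=r_i'(h_i)$. Gaussian integration by parts and (2) give $\mathrm ED=0$. As $(D+b_i)(1/\gamma_i-D)\ge0$, we get $\mathrm ED^2\le b_i/\gamma_i$. Now (A.2) follows from the Hermite expansion and the inequality $1-s^k\le k(1-s)$ for $|s|\le1$.

Finally, take any $u,v\in\mathbb R^N$. Set $h_i=u_i+\gamma_iv_i$, $r=v-Bu$ and $\vartheta=-GX^\top r$. Then $u_i=(h_i-\gamma_ir_i)/\beta_i$ and $(Pr)_i=\{\gamma_ir_i-(Mr)_i\}/\beta_i$. Therefore
$$(X\vartheta-u)_i=\frac{(Mr-h)_i}{\beta_i},\qquad \vartheta+X^\top v=-X^\top B(X\vartheta-u).\tag{A.3}$$

**Step 2: a Gaussian representation.** The $\varphi_i$ are random elements of the space of $C$-Lipschitz functions. By the Arzelà–Ascoli theorem, this space has nested finite Borel partitions $\mathcal P_R$, $R=1,2,\dots$, with the following property. One cell of $\mathcal P_R$ is $\{|\varphi(0)|>R\}$, and any two members of any other cell differ by at most $1/R$ on $[-R,R]$.

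Order the cells lexicographically and apply the quantile transform. This represents $\varphi_i$ as a function of a standard normal variable $\omega_i$, in such a way that every cell corresponds to an interval of values of $\omega_i$. The $\omega_i$ are independent. We may assume $\ell_i(0)=0$, and then $\varphi_i$ determines $\ell_i$.

Let $\zeta_1,\dots,\zeta_N$ be further independent standard normal variables. Write $I_q(k)$ for the multiple Wiener integral of $k\in(\mathbb R^{2N})^{\otimes q}$ with respect to $(\omega,\zeta)$. Thus $\omega_i=I_1(e_i)$ for $i\le N$.

**Step 3: two classes of random vectors.** For a set $\Lambda$ of the $q$ slots of a tensor $k$, let $k^\Lambda$ be the matrix whose rows are indexed by the slots in $\Lambda$ and whose columns are indexed by the others. This *flattening* is *proper* if $\Lambda$ and its complement are nonempty. A family $(k_i)_{i\le N}$ of fixed order $q\ge1$ is *tame* if
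$$\Big\|\sum_ik_i^\Lambda(k_i^\Lambda)^\top\Big\|=O(1)\quad\text{for every nonempty }\Lambda .$$
Taking all slots shows that the Euclidean norms of the $k_i$ are bounded.

For $Z=\sum_{q=1}^pI_q(k_q)$ with symmetric kernels, let $\eta(Z)$ be the largest of the numbers $|\langle k_1,e_j\rangle|$, $j\le N$, and of the spectral norms of the proper flattenings of $k_2,\dots,k_p$. We use two kinds of sequences of random vectors in $\mathbb R^N$.

- An *elementary field* has coordinates $Y_i=\sum_{q=1}^pI_q(k_{i,q})$, where $p$ is fixed, the kernels are tame, and $\eta(Y_i)$ vanishes for almost all $i$.
- An *elementary noise* has coordinates $F_i$ equal to $c_i\omega_i$, with $c_i$ bounded, plus a fixed number of terms $I_{q+q'}(k_i\otimes l_i)$, where $(k_i)$ and $(l_i)$ are tame of orders $q,q'\ge1$.

Put $\|Y\|_*=\limsup_N(N^{-1}\mathrm E\|Y\|^2)^{1/2}$. Let $\mathcal G$ and $\mathcal N$ be the closures under $\|\cdot\|_*$ of the elementary fields and noises, respectively. Both are vector spaces. Elementary vectors have bounded variances. So for a member of either class, any $o(N)$ coordinates contribute $o(N)$ to the expected squared norm. We use this fact and (A.1) to discard exceptional indices.

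**Step 4: the iteration preserves the marginal laws.** Define
$$Y_i^0=\sigma_i\zeta_i,\qquad F_i^t=\varphi_i(Y_i^t),\qquad Y^{t+1}=MF^t .$$
By the second equation in (2), $h^t=\mu+Y^t$ satisfies $h^{t+1}=Mr(h^t)$. We show by induction that, for each fixed $t$,
$$Y^t\in\mathcal G,\qquad \mathrm EY_i^tY_j^t-\sigma_i^21\{i=j\}\ \text{ vanishes for almost all pairs},\tag{A.4}$$
$$F^t\in\mathcal N,\qquad \|\mathrm EF^tF^{t\top}-T\|_1=o(N).\tag{A.5}$$
For $t=0$, (A.4) follows by truncating the $\sigma_i$.

Assume (A.4). Lemma 5 gives $F^t\in\mathcal N$. By Lemma 3, for almost all pairs with $i\ne j$, the vector $(Y_i^t,Y_j^t)$ is within $o(1)$ in $L^2$ of $(\sigma_i\xi,\sigma_j\xi')$, where $\xi,\xi',\omega_i,\omega_j$ are independent standard normal variables. The $\varphi_i$ are uniformly Lipschitz. By (A.1), we may discard the indices at which $\tau_i$ exceeds a slowly growing level. Hence $\mathrm EF_i^tF_j^t-T_{ij}$ vanishes for almost all pairs. Since $T=\mathrm EF^0F^{0\top}$, Lemma 6 gives (A.5).

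The diagonal of $M$ is zero, so by Assumption D its entries vanish for almost all pairs. Lemma 2 gives $Y^{t+1}\in\mathcal G$. By (A.5), the symmetric matrix $E=\mathrm EY^{t+1}Y^{(t+1)\top}-Q$ has $\|E\|_1=o(N)$. With $|E|=(E^2)^{1/2}$, we have $E_{ij}^2\le|E|_{ii}|E|_{jj}$, so the entries of $E$ vanish for almost all pairs. Finally, $Q_{ii}=\sigma_i^2$ and $\delta(Q)\to0$. This proves (A.4) for $t+1$.

**Step 5: the iteration contracts.** Put $\alpha=K^3/(1+K^3)<1$. Since $G\succeq(1-\alpha)I$,
$$PBP=X(G-G^2)X^\top\preceq\alpha P .$$
For $t\ge1$, apply this to $f=F^t-F^{t-1}$, and write $y=Mf=Y^{t+1}-Y^t$. We obtain
$$\sum_i\frac{b_i}{\beta_i^2}(\gamma_if_i-y_i)^2\le\alpha\sum_i\frac{f_i(\gamma_if_i-y_i)}{\beta_i}.$$
Here $f\in\mathcal N$ and $y\in\mathcal G$, so Lemma 2 gives $\sum_i|\mathrm Ef_iy_i|=o(N)$. Also $\alpha\gamma_i\beta_i-b_i\gamma_i^2\le\alpha\gamma_i$. Taking expectations,
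$$\sum_i\frac{b_i}{\beta_i^2}\mathrm E(Y_i^{t+1}-Y_i^t)^2\le\alpha\sum_i\frac{\gamma_i}{\beta_i^2}\mathrm E(F_i^t-F_i^{t-1})^2+o(N).$$
By Lemma 3 and (A.4), for almost all $i$ the pair $(Y_i^{t+1},Y_i^t)$ is within $o(1)$ in $L^2$ of a pair to which (A.2) applies. Thus
$$\sum_i\frac{\gamma_i}{\beta_i^2}\mathrm E(F_i^{t+1}-F_i^t)^2\le\sum_i\frac{b_i}{\beta_i^2}\mathrm E(Y_i^{t+1}-Y_i^t)^2+o(N).$$
The weights $\gamma_i/\beta_i^2$ are bounded above and below. The last two displays give
$$\|h^{t+1}-h^t\|_*\le C\alpha^{t/2}.\tag{A.6}$$

**Step 6: comparison with the solution.** Evaluate $u,v,r$ at $h^t$, and put
$$\vartheta^t=-GX^\top r=m-GX^\top F^t,\qquad e=X\vartheta^t-u .$$
By (A.3) and (A.6), $\|e\|_*\le C\alpha^{t/2}$.

There are subgradients $\hat v_i\in\partial\ell_i(x_i^\top\hat\theta_n)$ with $\hat\theta_n=-X^\top\hat v$. Strong convexity and Assumption B give $\|\hat\theta_n\|\le K\|L\|$, where $L=(L_i)$, and hence $\|\hat v\|\le C\|L\|$. By (A.1), (A.4) and Assumption C, $\|v\|_*\le C$ uniformly in $t$. Monotonicity of subgradients and (A.3) give
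$$0\le\langle v-\hat v,\,u-X\hat\theta_n\rangle=-\|\vartheta^t-\hat\theta_n\|^2-\langle X^\top Be,\,\vartheta^t-\hat\theta_n\rangle-\langle v-\hat v,e\rangle .$$
Therefore $\|\vartheta^t-\hat\theta_n\|_*$ and $\|u(h^t)-X\hat\theta_n\|_*$ tend to zero as $t\to\infty$.

Elementary noises are centered, so $\|\mathrm EF^t\|^2=o(N)$. For any random vectors $Z,Z'$,
$$\|\mathrm EZZ^\top-\mathrm EZ'Z'^\top\|_1\le\|Z-Z'\|_{L^2}\big(\|Z\|_{L^2}+\|Z'\|_{L^2}\big).\tag{A.7}$$
Part (a) follows from (A.5) and (A.7), on letting first $N$ and then $t$ tend to infinity. Part (b) follows in the same way from (A.4) and Lemma 3, because $u_i$ is 1-Lipschitz.

For (c), Lemma 2 gives $A(\vartheta^t-m)=-AGX^\top F^t\in\mathcal G$. Hence $A(\hat\theta_n-m)\in\mathcal G$. Lemma 3 gives normality, and (a) identifies the variances for almost all $i$. ∎

## Appendix B. Proving Theorem 2

Apply (A.3) to $\bar u=(\mathrm Eu_i(h_i))$ and $\bar v=(\mathrm Ev_i(h_i))$. Together with (2), it gives $m=-X^\top\bar v$, so $\|m\|^2=O(N)$. Subgradients of $\rho_i$ at zero are bounded by $\mathrm EL_i$, so $\|\hat\theta_N\|^2=O(N)$. The first claim now follows from Theorem 1(a).

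Suppose that the $\rho_i$ are $K$-Lipschitz. Let $\theta,\theta'$ be the solutions for weights $W,W'\ge0$. Subtracting their optimality conditions and using monotonicity gives
$$\|\theta-\theta'\|\le K^2\|W-W'\|.\tag{A.8}$$
Write $W_i$ as a nondecreasing function of a standard normal variable. Truncate this function at $1/\epsilon$ and average it over shifts of size at most $\epsilon^4$. The result is $\epsilon^{-5}$-Lipschitz and within $C\epsilon$ of $W_i$ in $L^2$. By (A.8) and the Gaussian Poincaré inequality,
$$\operatorname{Var}\|\hat\theta_n-\hat\theta_N\|\le C(\epsilon^2N+\epsilon^{-10}).$$
This variance is thus $o(N)$, which proves the second claim.

For the last claim, generate both schemes from one sequence of draws. They differ by $k$ draws, where $\mathrm Ek\le\sqrt n$ and $\mathrm Ek^2=n$. Hence
$$\mathrm E\|W-W'\|^2\le K^2\big(\mathrm Ek+\mathrm Ek^2\max_i\pi_i\big)=O(\sqrt N).$$
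Now apply (A.7) and (A.8). ∎

## Appendix C. Proving Theorem 3

**(a)** First let the $\ell_i$ be twice continuously differentiable. With $v_i$ and $v_i'$ evaluated at $h_i$, consider the continuous map
$$b_i\mapsto\frac{\mathrm Ev_i'}{1-\gamma_i\mathrm Ev_i'},\qquad \mu\mapsto(\operatorname{diag}(\gamma)-XX^\top)\bar v,\qquad \sigma_i^2\mapsto\sum_jM_{ij}^2\beta_j^2\{\operatorname{Var}v_j-(\mathrm E\xi_jv_j)^2\}.$$
We have $v_i'\le L_i/(1+\gamma_iL_i)$. By Jensen's inequality, the new $b_i$ lies in $[0,\mathrm EL_i]$. For such $b$, the other components are bounded because $|v_i|\le L_i$. Brouwer's theorem gives a fixed point.

At the fixed point $\mathrm Ev_i'=b_i/\beta_i$, so $\mathrm E\xi_iv_i=\sigma_ib_i/\beta_i$. This gives the first equation in (2). It also gives $\tau_i^2=\beta_i^2\{\operatorname{Var}v_i-(\mathrm E\xi_iv_i)^2\}$, and hence the third equation.

Moreover $\bar u=-XX^\top\bar v$. Multiplying the second identity in (A.3) by $X$ gives $(I+XX^\top B)(Xm-\bar u)=0$. Thus $Xm=\bar u$, and the first identity in (A.3) gives $\mu=M\bar r$.

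For general $\ell_i$, mollify. The solutions stay in one compact set, and (2) passes to the limit by dominated convergence. Assumption C follows from $b_i\le\mathrm EL_i$ and $|v_i|\le L_i$.

**(b)** The $\tau_i$ are bounded. For $0<s\le1$, let $P^s$ be the matrix $P$ at $(b_i+s\tau_i^2)_i$. Then $\|P^s-P+sPTP\|\le Cs^2$. For $i\ne j$, it follows that
$$|Q_{ij}|\le C\{|P_{ij}|+|(PTP)_{ij}|\}\le C\{s+(|P_{ij}|+|P^s_{ij}|)/s\}.$$
Both $\delta(P)$ and $\delta(P^s)$ tend to zero. Let $N\to\infty$ and then $s\to0$.

**(c)** By tensorization, a function of $X$ that is 1-Lipschitz in the Frobenius norm deviates from its median by $s$ with probability at most $Ce^{-cNs^2}$ (Ledoux, 2001, Chapter 5). The usual net argument gives $\|X\|\le K'$, for a constant $K'$, except with probability $Ce^{-cN}$.

Fix $b\in[0,R]^N$. Let $\Psi_b(X)=(\sum_{i\ne j}P_{ij}^4)^{1/4}$, evaluated at the Frobenius projection of $X$ onto the convex set $\{\|X\|\le K'\}$. This function is $C$-Lipschitz.

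For $i\ne j$ we have $|P_{ij}|\le|x_i^\top G_{-i}x_j|$, and $G_{-i}x_j$ is independent of $x_i$. Hence $\mathrm EP_{ij}^4\le C/N^2$, and $\Psi_b$ has a bounded median. Therefore $\Pr(\Psi_b>N^{1/8})\le C\exp(-cN^{5/4})$.

A grid of mesh $1/N$ in $[0,R]^N$ has $\exp(O(N\log N))$ points. Rounding $b$ to this grid changes $\Psi_b$ by $O(N^{-1/2})$. By the Borel–Cantelli lemma, almost surely $\sup_b\sum_{i\ne j}P_{ij}^4=O(\sqrt N)$. So for every $b$, only $O(\sqrt N/\epsilon^4)$ off-diagonal entries exceed $\epsilon$ in absolute value. Deleting their indices proves the claim. ∎

## Appendix D. Proving the corollaries

For Corollary 1, choose for each $N$ a vector $\pi$ that attains the supremum to within one. Apply Theorems 3 and 2 to this sequence.

For Corollary 2, equivariance and rescaling allow us to assume that $\theta_0=0$, $X^\top X=I$, and $\rho(t)-t^2/2$ is convex. Then $\hat\theta$ solves (1) with $\ell_i(t)=\rho(t-\varepsilon_i)-t^2/2$. Take $\mu=0$, and constant $b$ and $\sigma$ given by
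$$1+b=\frac{\kappa}{(1-\kappa)\gamma_0},\qquad\sigma=\frac{\sigma_0}{1+\gamma_0}.$$
Since $\operatorname{prox}'_{\gamma_0\rho}\le1/(1+\gamma_0)$, (4) gives $b\ge0$. Direct substitution yields
$$P=\frac{\Pi}{1+b},\qquad\gamma=\frac{\gamma_0}{1+\gamma_0},\qquad M=-\frac\gamma\kappa(\Pi-\kappa I),$$
$$u_i=\varepsilon_i+\operatorname{prox}_{\gamma_0\rho}(\sigma_0\xi_i-\varepsilon_i),\qquad r_i=\frac1{\gamma_0}\Big(\sigma_0\xi_i-\frac{u_i}{1-\kappa}\Big).$$
By symmetry $\bar r=0$. By (4), $\mathrm E\sigma_0\xi_iu_i=\mathrm Eu_i^2=(1-\kappa)\sigma_0^2$. Thus $\operatorname{Cov}(r_i,h_i)=0$ and $\tau^2=\kappa\sigma_0^2/\{(1-\kappa)\gamma_0^2\}$. As $\sum_jM_{ij}^2=\gamma^2(1-\kappa)/\kappa$, all of (2) holds.

Off the diagonal, $P$ and $Q$ are constant multiples of $\Pi$, so Assumption D holds. Assumptions A–C are immediate, and both conclusions follow from Theorem 1(b). ∎

## Appendix E. Lemmas

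Constants here may depend on the degrees and tameness bounds of the elementary vectors involved. We use three facts from Nourdin and Peccati (2012, Chapter 2 and Theorems 5.2.7 and 6.2.3).

- *Product formula.* $I_q(k)I_{q'}(l)$ is the sum, over all partial matchings of the slots of $k$ with those of $l$, of the integral of the tensor obtained by contracting the matched slots.
- *Hypercontractivity.* On polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent.
- *Fourth moment theorem.* Consider finitely many sequences $I_q(k)$ of fixed orders, with symmetric kernels and converging covariances. If $k^\Lambda(k^\Lambda)^\top$ tends to zero in Frobenius norm for every proper flattening of every kernel, then they converge jointly to a Gaussian vector.

**Lemma 1.** *Tameness is preserved by sums, by permutations of slots, by $k_i\mapsto\sum_jA_{ij}k_j$ with $\|A\|$ bounded, and by the products $k_i\otimes l_i$. If $(k_j)$ and $(l_j)$ are tame, every proper flattening of $\sum_jc_jk_j\otimes l_j$ has spectral norm at most $C\max_j|c_j|$.*

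*Proof.* Tameness says that $\sum_i\|(k_i^\Lambda)^\top w\|^2\le C\|w\|^2$ for all $w$ and all nonempty $\Lambda$. This is preserved by the first three operations.

A flattening of $k_i\otimes l_i$ has the form $k_i^\Lambda\otimes l_i^{\Lambda'}$. If, say, $\Lambda\neq\emptyset$, then
$$\sum_ik_i^\Lambda(k_i^\Lambda)^\top\otimes l_i^{\Lambda'}(l_i^{\Lambda'})^\top\preceq C\sum_ik_i^\Lambda(k_i^\Lambda)^\top\otimes I .$$
So products are tame.

For a proper flattening, after exchanging the roles of $k$ and $l$ if necessary, both $\Lambda$ and the complement of $\Lambda'$ are nonempty. Write the flattening as $\sum_jc_j(k_j^\Lambda\otimes I)(I\otimes l_j^{\Lambda'})$. By the Cauchy–Schwarz inequality its norm is at most
$$\max_j|c_j|\ \Big\|\sum_jk_j^\Lambda(k_j^\Lambda)^\top\Big\|^{1/2}\Big\|\sum_j(l_j^{\Lambda'})^\top l_j^{\Lambda'}\Big\|^{1/2}.$$
Both norms are bounded, because $(l_j^{\Lambda'})^\top$ is the flattening along the complement of $\Lambda'$. ∎

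**Lemma 2.** *Let $F\in\mathcal N$ and $Y\in\mathcal G$. Then $\sum_i|\mathrm EF_iY_i|=o(N)$. If $A$ is a deterministic $N\times N$ matrix of bounded norm whose entries vanish for almost all pairs, then $AF\in\mathcal G$. If $F$ is elementary, then $\max_i\sum_j|\mathrm EF_iF_j|=O(1)$.*

*Proof.* By approximation, we may take $F$ and $Y$ elementary. For every vector $c$ and every centered polynomial $Z$,
$$\eta\Big(\sum_jc_jF_j\Big)\le C\max_j|c_j|,\qquad|\mathrm EF_iZ|\le C\eta(Z).\tag{A.9}$$
The first bound is Lemma 1, since symmetrization does not increase the largest norm of a proper flattening. The second holds because $|\mathrm E\omega_iZ|\le\eta(Z)$, and because $|\langle k_i\otimes l_i,z\rangle|\le\|k_i\|\|l_i\|\,\eta(Z)$ for the kernel $z$ of $Z$ of the same order.

The first claim follows from the second bound. For the second claim, take $J$ on which the entries of $A$ vanish, and set $F_j=0$ outside $J$. This changes $AF$ by zero in $\|\cdot\|_*$. The kernels of $AF$ are tame by Lemma 1, and the first bound gives $\max_{i\in J}\eta((AF)_i)\to0$. For the last claim, use both bounds with $Z=\sum_j\operatorname{sign}(\mathrm EF_iF_j)F_j$. ∎

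**Lemma 3.** *Let $Y,Y'\in\mathcal G$. For each pair $(i,j)$, with $i=j$ allowed, there is a centered Gaussian vector in $\mathbb R^2$, defined on an enlarged space and independent of $(\omega_i,\omega_j)$, whose $L^2$ distance from $(Y_i,Y_j')$ vanishes for almost all pairs.*

*Proof.* First let $Y$ and $Y'$ be elementary. Take any sequence of pairs with $\eta(Y_i)+\eta(Y_j')\to0$. The Frobenius norm of $k^\Lambda(k^\Lambda)^\top$ is at most $\|k^\Lambda\|\,\|k\|$. So the fourth moment theorem applies along every subsequence on which the covariances converge. With hypercontractivity, it shows that $(Y_i,Y'_j)$ is within $o(1)$ of a centered Gaussian law in the 2-Wasserstein distance.

For every $s\le N$ we have $\partial I_q(k)/\partial\omega_s=qI_{q-1}(k(e_s,\cdot))$, and hence $\|\partial Y_i/\partial\omega_s\|_{L^2}\le C\eta(Y_i)$. The same holds for $Y_j'$. By the Poincaré inequality, averaging $(Y_i,Y_j')$ over $\omega_i$ and $\omega_j$ changes it by $o(1)$ in $L^2$. The averaged vector is independent of $(\omega_i,\omega_j)$. Couple it optimally with the Gaussian law, using fresh randomness.

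In general, approximate $Y$ and $Y'$ within $\epsilon$ in $\|\cdot\|_*$. Outside $O(\epsilon N)$ indices, the coordinate errors are at most $\sqrt\epsilon$ in $L^2$. Let $\epsilon\to0$ slowly. ∎

Define the Wick product by $I_q(k)\diamond I_{q'}(l)=I_{q+q'}(k\otimes l)$ and bilinearity. Let $H_a$ be the monic Hermite polynomials.

**Lemma 4.** *Let $Z=\sum_{q=1}^pI_q(k_q)$ have unit variance. For fixed $p,a,s$,*
$$\big\|H_a(Z)H_s(\omega_i)-Z^{\diamond a}\diamond\omega_i^{\diamond s}\big\|_{L^2}\le C\eta(Z).$$

*Proof.* Put $\Phi_a=Z^{\diamond a}\diamond\omega_i^{\diamond s}$. It is a sum of integrals of tensors $l=l^1\otimes\dots\otimes l^{a+s}$, where each factor is $e_i$ or a symmetric kernel of $Z$. Multiply one such integral by $I_q(k_q)$ and use the product formula. The contracted tensor has norm $O(\eta(Z))$ in each of three cases.

1. Some but not all slots of $k_q$ are matched. Use the corresponding proper flattening of $k_q$.
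2. Some but not all slots of a factor of $l$ are matched. The corresponding flattening of $l$ is a Kronecker product, and one of its factors has norm at most $\eta(Z)$.
3. All slots of $k_q$ are matched to two or more whole factors. The contraction pairs a proper flattening of $k_q$ with a matrix of rank one.

There remain the empty matching, and the matchings of all of $k_q$ with exactly one whole factor. Since $\mathrm EZ^2=1$ and $|\mathrm EZ\omega_i|\le\eta(Z)$, summing gives
$$Z\Phi_a=\Phi_{a+1}+a\Phi_{a-1}+O(\eta(Z))\quad\text{in }L^2 .$$
The variables $H_a(Z)H_s(\omega_i)$ satisfy this recursion exactly, and $\Phi_0=H_s(\omega_i)$. Induction on $a$ and hypercontractivity finish the proof. ∎

**Lemma 5.** *Let $Y\in\mathcal G$, and suppose that $\mathrm EY_i^2-\sigma_i^2$ vanishes for almost all $i$. Then $(\varphi_i(Y_i))_i\in\mathcal N$.*

*Proof.* Regard $g_i(\xi,\omega_i)=\varphi_i(\sigma_i\xi)$ as a function of two independent standard normal variables. Its $L^2$ norm is $\tau_i$. Let
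$$g_i^{(p)}=\sum_{a+s\le p}c_{i,as}H_a(\xi)H_s(\omega_i)$$
be its Hermite truncation. Centering gives $c_{i,00}=0$, and the first equation in (2) gives $c_{i,10}=0$.

We first show that
$$\lim_{p\to\infty}\limsup_NN^{-1}\sum_i\|g_i-g_i^{(p)}\|_{L^2}^2=0.\tag{A.10}$$
Replace $\varphi_i$ by a fixed representative of its cell in $\mathcal P_R$, or by zero if $|\varphi_i(0)|>R$ or $\sigma_i>R$. By (A.1) and the Lipschitz bound, the average squared error in $g_i$ tends to zero as $R\to\infty$, uniformly in $N$. The nonzero new functions depend continuously on $\sigma_i\in[0,R]$ and on finitely many interval endpoints in $[-\infty,\infty]$. They therefore lie in a compact subset of $L^2$ that does not depend on $i$ or $N$. Hermite expansions converge uniformly on compact sets, which proves (A.10).

Fix $\epsilon>0$, and take an elementary field $Y'$ with $\|Y-Y'\|_*\le\epsilon$. Put $Z_i=Y_i'/\|Y_i'\|_{L^2}$ if $\|Y_i'\|_{L^2}\ge\epsilon$, and $Z_i=\zeta_i$ otherwise. Then $Z$ is an elementary field with unit variances, and $\|Y-(\sigma_iZ_i)_i\|_*\le4\epsilon$. We now make four replacements. Each costs $O(\epsilon)$ in $\|\cdot\|_*$, with a constant that does not depend on $\epsilon$.

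1. Replace $\varphi_i(Y_i)$ by $g_i(Z_i,\omega_i)$, using the Lipschitz bound.
2. Set to zero the coordinates with $\sigma_i+\tau_i>1/\epsilon$, using (A.1) and $\|g_i(Z_i,\omega_i)\|_{L^2}\le\tau_i+C\sigma_i$. The remaining coefficients $c_{i,as}$ are bounded.
3. Replace $g_i(Z_i,\omega_i)$ by $g_i^{(p)}(Z_i,\omega_i)$, with $p$ large. By Lemma 3, for almost all $i$ the variable $Z_i$ is within $o(1)$ in $L^2$ of a standard normal variable independent of $\omega_i$. Substituting that variable changes both expressions by $o(1)$, by the Lipschitz bound and hypercontractivity. So (A.10) controls the error.
4. Replace $g_i^{(p)}(Z_i,\omega_i)$ by $\sum_{a+s\le p}c_{i,as}Z_i^{\diamond a}\diamond\omega_i^{\diamond s}$, using Lemma 4.

Apart from $c_{i,01}\omega_i$, every term of the last sum has $a+s\ge2$. By Lemma 1, the result is an elementary noise. ∎

**Lemma 6.** *Let $F,F'\in\mathcal N$ and $E=\mathrm EFF^\top-\mathrm EF'F'^\top$. If the entries of $E$ vanish for almost all pairs, then $\|E\|_1=o(N)$.*

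*Proof.* By (A.7), we may set $o(N)$ coordinates to zero and assume $\max_{i,j}|E_{ij}|\to0$. Fix $\epsilon>0$. Approximating $F$ and $F'$ by elementary noises gives a symmetric matrix $\tilde E$ with $\|E-\tilde E\|_1\le\epsilon N$ for large $N$. By Lemma 2, the absolute row sums of $\tilde E$ are at most some $R=R(\epsilon)$.

Choose a polynomial $\psi$ with $|\psi(x)|\le1$ and $x\psi(x)\ge|x|-\epsilon$ on $[-R,R]$. Then $\|\psi(\tilde E)\|\le1$, and $\psi(\tilde E)$ has bounded absolute row sums. The latter property gives $\operatorname{tr}\{E\psi(\tilde E)\}=o(N)$. Hence
$$\|\tilde E\|_1\le\operatorname{tr}\{\tilde E\psi(\tilde E)\}+\epsilon N\le\operatorname{tr}\{E\psi(\tilde E)\}+2\epsilon N=2\epsilon N+o(N).$$
Thus $\|E\|_1\le3\epsilon N+o(N)$, and $\epsilon$ is arbitrary. ∎
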